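# Proximal Distance Algorithms on Random Data: Acceleration and Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal distance algorithm alternates proximal maps with projections. Such algorithms solve some nonconvex problems and stall on others, and it has been unclear how much can be gained from longer runs, better penalty schedules, or acceleration. We study this question when the data enter through finitely many independent random rotations of $\mathbb R^n$, as Gaussian data do. The objective may be any Lipschitz function. The algorithm may be any procedure that accesses the rotations through matrix-vector products. We prove that every value attainable with $o(n)$ products is attainable, to within $O(1/m)+o(1)$, with $m$ products. Thus the accelerated rate of nonsmooth convex optimization holds without convexity when it is measured against a computational threshold, and passing that threshold by a fixed amount costs $\Omega(n)$ products. Both the rate and the range $o(n)$ are sharp. For a loss and a penalty in random relative position, we express the threshold through two one-player games, one for each term. For separable problems, a coordinatewise iteration attains it. Our examples show that a) linear problems already exhibit the worst rate, b) for every loss, a convex cone is at least as easy as a subspace of the same statistical dimension, and c) for a closest lattice point problem, the threshold lies far above the optimum.

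*Math Subject Classifications:* 90C26, 90C60, 60B20

## 1 Introduction

Many constrained problems consist of pieces that are simple when taken one at a time. Given a loss $f$ with a computable proximal map and a closed set $C$ with a computable projection, the proximal distance algorithm of Keys, Zhou, and Lange [10] iterates

$$x_{k+1}=\operatorname{prox}_{\rho_k^{-1}f}[P_C(x_k)] \tag{1}$$

with growing penalty constants $\rho_k$. Neither $f$ nor $C$ need be convex. In the experiments of [10], most of which use random data, the iteration does well on copositivity and linear complementarity. The same authors found it too greedy for the closest lattice point problem. They call the successful problems easy without defining the word, and they leave open questions about schedules, rates, and acceleration in the absence of convexity. Later work on penalty methods [11, 24] proves convergence to stationary points. It does not say how good those points are or whether a related algorithm could do better.

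Suppose $C=QS$, where $S\subset\mathbb R^n$ is fixed and $Q$ is a random rotation. Each step of (1) multiplies once by $Q^\top$ and once by $Q$. The same is true of its accelerated version, of ADMM, and of the Douglas–Rachford method. We therefore grant an algorithm unlimited computation and charge it only for these products. Let $A_k$ be the best mean objective value attainable with $k$ products of each kind. Our main result, Proposition 7, implies that every $L$-Lipschitz objective on the unit ball satisfies

$$A_m\le A_k+\frac{\pi L}{m+1}+o(1)\qquad\text{for fixed } m \text{ and } k=o(n). \tag{2}$$

No convexity, smoothness, or product structure is assumed. Every problem consequently has a threshold. It can be approached to within $\epsilon$ using $O(1/\epsilon)$ products, and it cannot be passed by $\epsilon$ without $\Omega(n)$ products. It is natural to call a problem *easy* when its threshold equals its optimum.

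Several ingredients have precedents. Revealing a random matrix one product at a time is the basis of state evolution for message passing [2, 13, 21]. Celentano, Montanari, and Wu [5] and Montanari and Wu [17] proved that message passing is optimal for certain estimation problems among Lipschitz iterations of bounded length. Li and Wei [12] analyzed particular iterations over much longer runs. Lower bounds for unrestricted matrix-vector algorithms are known in linear algebra and Gaussian sampling [4, 6].

The closest results concern spin glasses. Algorithms built from orthogonal increments were introduced by Subag [22] and Montanari [15], and their performance is described by stochastic control in [7, 18]. Huang and Sellke [9] proved matching lower bounds on the sphere and the cube for algorithms that depend stably on the data. Huang, Sellke, and Sun have announced a similar threshold for perceptron models. Our games are relatives of these control problems. The difference is that we allow arbitrary sets and discontinuous algorithms, and restrict only the number of products. We know of no earlier statement like (2) in this generality.

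The new contributions are a) a proof that the coefficients of an algorithm's output can be fixed in advance, even after $o(n)$ adaptive steps, b) a general acceleration scheme, c) a formula for the threshold that separates the loss from the penalty, and d) a comparison of convex cones with subspaces that holds for all losses. The accelerated method is not the iteration (1), and outside the separable case its other computations may be expensive.

Section 2 defines the model and reduces algorithms to random orthonormal sequences. Section 3 proves the main result. Section 4 derives the formula for the threshold, and Section 5 applies it to three examples. Section 6 lists what remains open.

## 2 Derivation

Let $Q_1,\dots,Q_p$ be independent Haar distributed $n\times n$ orthogonal matrices, and put $Q=\operatorname{diag}(Q_1,\dots,Q_p)$. Given an $L$-Lipschitz function $H$ on $\mathbb R^{2pn}$, we wish to minimize

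$$h(x)=H(x,Q^\top x)\qquad\text{subject to }\|x\|\le1 .$$

A function that is Lipschitz on a ball extends to the whole space with the same constant, and other radii are handled by rescaling. For matrices, $\|\cdot\|$ is the operator norm.

The *split case* has $p=1$ and $h(x)=f(x)+g(Q^\top x)$. If $f$ is 1-Lipschitz and $g=\operatorname{dist}(\cdot,S)$ for a closed subset $S$ of the ball, then the minimum of $h$ is the minimum of $f$ over $QS$. Quadratic losses with Gaussian orthogonal or Wishart matrices are also split once we condition on the eigenvalues. A square Gaussian matrix factors as $Q_2\Sigma Q_1^\top$ with independent factors. The term $\|Q_2^\top x_2-\Sigma Q_1^\top x_1\|$ then measures the residual of a Gaussian linear system, so linear complementarity fits the model with $p=2$.

A *method with budget $k$* multiplies each of the $2p$ matrices $Q_i,Q_i^\top$ by at most $k$ vectors and then returns a point $x$ of the unit ball. Its choices are arbitrary measurable functions of the earlier products and an independent random seed. Let $A_k$ be the infimum of $\mathbb E\,h(x)$ over such methods. Clearly $A_n=\mathbb E\min h$. The function $h$ only scores the output. Internally a method may use squared distances, any penalty schedule, and any matrix function such as $Q(D+\rho I)^{-1}Q^\top$.

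View $\mathbb R^{2pn}$ as the orthogonal sum of $2p$ *blocks* of dimension $n$. The involution $J(x,y)=(Qy,Q^\top x)$ maps each block onto a partner block. We call each of these $2p$ maps a *channel*. A *standard vector* is an $N(0,I/n)$ vector in a block.

By a *sequence* we mean a matrix $Y=(y_1,\dots,y_s)$ with $s\le n$ random columns. Each column lies in a prescribed block, and each position is marked in advance as either *choice* or *chance*. The *free subspace* at position $j$ consists of the vectors in the prescribed block that are orthogonal to $y_1,\dots,y_{j-1}$. Two kinds of sequence will be needed.

- A sequence is *fair* if it is orthonormal and each chance column, given its predecessors, is uniform on the unit sphere of the free subspace.
- A sequence is *normal* if each chance column is a standard vector independent of its predecessors.

A *plan* is a list of $r\le n/2$ channels together with a fixed vector $c\in\mathbb R^r$ satisfying $\|c\|\le1$. A *play* of the plan is a sequence $(u_1,w_1,\dots,u_r,w_r)$. The query $u_t$ is a choice column in the source of the $t$th channel, and the answer $w_t$ is a chance column in its target. The *value* of the plan is

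$$V=\inf_{\text{fair plays}}\mathbb E\,H\Big(\sum_t c_t(u_t+w_t)\Big).$$

**Proposition 1.** *a) If a plan lists each channel at most $m$ times, then $A_m\le V$.*

*b) Consider the list that cycles $3pk$ times through the channels. For every method with budget $k\ge1$, there are a fair play of this list and a random vector $c$ with $\|c\|\le1$ such that the output satisfies $(x,Q^\top x)=\sum_tc_t(u_t+w_t)$.*

**Proof:** Suppose each query $u_t$ is a unit vector in the free subspace and $w_t=Ju_t$. The span of the earlier columns is invariant under $J$, and $J$ is known on it. By invariance of Haar measure and induction, the restrictions of the $Q_i$ to the complement of this span are, given the past and the seed, independent uniform isometries. Hence the play is fair.

For a), take any fair play. Draw each $u_t$ from its conditional law given its predecessors, and put $w_t=Ju_t$. This reproduces the law of the play. The vector $\sum_tc_t(u_t+w_t)$ is fixed by $J$, so it equals $(x,Q^\top x)$ with $\|x\|=\|c\|$.

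For b), append the $p$ products that compute $Q^\top x$. There are now at most $3pk$ products. Replace each query by its normalized component in the free subspace, or by any free unit vector if that component vanishes. The original answer can be recovered by linearity. Insert dummy queries to follow the cyclic list. At the end, $(x,Q^\top x)$ lies in the span of the play and is fixed by $J$. It therefore has the stated form. ∎

The next proposition lets us pass between fair and normal sequences.

**Proposition 2.** *a) For every fair sequence $Y$ of length $s$, there is a normal sequence $Z$ with $\mathbb E\|(Z-Y)a\|^2\le2s\|a\|^2/n$ for all fixed $a$. Moreover, if independent standard vectors are appended to $Z$, and $B$ is a fixed matrix with $d$ orthonormal columns, then*

$$\mathbb E\|(ZB)^\top ZB-I\|_F\le d\sqrt{2/n}. \tag{3}$$

*b) Gram–Schmidt orthogonalization turns any normal sequence $Z$ into a fair sequence $Y$ with $\|Y-Z\|\le5\|Z^\top Z-I\|_F$.*

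**Proof:** For a), put $z_j=y_j$ at choice positions. At a chance position, let $P$ project onto the free subspace, take a new standard vector $\xi$, and put

$$z_j=\|P\xi\|\,y_j+(I-P)\xi . \tag{4}$$

Given the past, $z_j$ is standard and $z_j-y_j$ has mean zero. Since $P$ has rank at least $n-j+1$, we have $\mathbb E\|P\xi\|\ge\sqrt{1-j/n}$. Thus $\mathbb E\|z_j-y_j\|^2=2-2\mathbb E\|P\xi\|\le2j/n$. The first assertion follows from the orthogonality of martingale differences.

Note that $z_j$ lies in the span of $y_1,\dots,y_j$ and that $\mathbb E Z^\top Z=I$. For unit vectors $a$ and $b$,

$$a^\top(Z^\top Z-I)b=\sum_j\Big[z_j^\top\sum_{i<j}(a_ib_j+a_jb_i)z_i+a_jb_j(\|z_j\|^2-1)\Big].$$

The terms at choice positions vanish. The others are martingale differences whose variances sum to at most $\|ab^\top+ba^\top\|_F^2/(2n)\le2/n$. Summing over pairs of columns of $B$ gives (3).

For b), write $Z=YR$ with $R$ upper triangular and its diagonal nonnegative. If a column of $Z$ has no free component, select a free unit vector by a fixed rule. The sequence $Y$ is fair by rotational invariance of standard vectors. Let $\Delta=R^\top R-I$ and $\delta=\|\Delta\|_F$. If $\delta\ge\frac12$, then $\|R-I\|\le1+\sqrt{1+\delta}\le5\delta$. Otherwise let $I+N$ be the Cholesky factor of $I+\tau\Delta$ for $\tau\in[0,1]$. Then

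$$\sqrt2\,\|N\|_F\le\|N+N^\top\|_F\le\delta+\|N\|_F^2 .$$

This excludes $\|N\|_F=1/\sqrt2$. By continuity in $\tau$ we have $\|N\|_F<1/\sqrt2$, and the same inequality gives $\|N\|_F\le\sqrt2\,\delta$. ∎

## 3 Convergence: General Case

The coefficients in Proposition 1 b) are random, whereas those of a plan are fixed. Conditioning on the coefficients destroys fairness. We will restore it by one small rotation at each step. The next proposition shows that the sizes of these rotations add in squares, which is what allows $o(n)$ steps. Its determinant identity is a real version of the factorization in [3].

**Proposition 3.** *Let $y_1,\dots,y_s$ be orthonormal. Let $R_j$ be a rotation in a plane that contains $y_j$ and is orthogonal to $y_1,\dots,y_{j-1}$. Then*

$$\|R_1\cdots R_s-I\|^2\le\sum_j\|R_jy_j-y_j\|^2 .$$

**Proof:** Suppose an orthogonal matrix $O$ fixes a unit vector $y$ and acts as $O'$ on $y^\perp$. Let $R$ rotate $y$ by the angle $\theta$ toward a unit vector $w\perp y$. Relative to the splitting $\mathbb Ry\oplus y^\perp$,

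$$R^\top+O=\begin{pmatrix}1+\cos\theta&\sin\theta\,w^\top\\-\sin\theta\,w&I+O'-(1-\cos\theta)ww^\top\end{pmatrix}.$$

The Schur complement of the corner entry is $I+O'$. Hence $\det(I+RO)=\cos^2(\theta/2)\det(I+O)$, and this extends to $\theta=\pi$ by continuity.

Because $R_{j+1}\cdots R_s$ fixes $y_j$, induction shows that $O=R_1\cdots R_s$ satisfies

$$\det\frac{I+O}2=\prod_j\Big(1-\frac14\|R_jy_j-y_j\|^2\Big)\ge1-\frac14\sum_j\|R_jy_j-y_j\|^2 .$$

If $\varphi_i$ are the rotation angles of $O$, then the left side equals $\prod_i\cos^2(\varphi_i/2)$, which is at most $1-\frac14\|O-I\|^2$. ∎

We also need the transport inequality of Otto and Villani [20]. If $\sigma$ is the uniform law on the unit sphere of $\mathbb R^d$ with $d\ge3$, then every law $\nu$ on that sphere can be coupled with $\sigma$ at mean squared distance at most $2\operatorname{KL}(\nu\,\|\,\sigma)/(d-2)$. We apply it one step at a time, in the manner of Marton [14].

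**Proposition 4.** *Let $Y$ be a fair sequence of length $s$, where $2\le s\le n/2$, and consider an event of probability $q>0$. The law of $Y$ conditioned on this event can be coupled with a fair sequence $\tilde Y$ so that $\mathbb E\|Y-\tilde Y\|^2\le8\log(1/q)/n$.*

**Proof:** Under the conditioned law, let $\nu_j$ be the distribution of $y_j$ given its predecessors. Let $\sigma_j$ be the uniform law on the free sphere. The conditioned law has density at most $1/q$ relative to the original law. The chain rule for relative entropy therefore gives

$$\sum_{j\text{ chance}}\mathbb E\operatorname{KL}(\nu_j\,\|\,\sigma_j)\le\log(1/q).$$

Generate pairs $(y_j,y_j^*)$ in order. At a choice position, draw $y_j$ from $\nu_j$ and put $y_j^*=y_j$. At a chance position, draw the pair from an optimal coupling of $\nu_j$ and $\sigma_j$, which can be selected measurably [23, Corollary 5.22]. Every free subspace has dimension $d$ with $d-2\ge n/4$. Hence $\sum_j\mathbb E\|y_j-y_j^*\|^2\le8\log(1/q)/n$.

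Let $R_j$ be a plane rotation of the free subspace that takes $y_j$ to $y_j^*$. Put $O_j=R_1\cdots R_j$ and $\tilde Y=O_sY$. Later rotations fix $y_j$, so $\tilde y_j=O_{j-1}y_j^*$. The matrix $O_{j-1}$ is determined by the earlier pairs and preserves the blocks. It carries the free subspace of $Y$ at position $j$ onto that of $\tilde Y$. Thus $\tilde Y$ is fair, and Proposition 3 finishes the proof. ∎

For the rest of this section let $k\ge1$ and assume that $\kappa=12p^2k/n\le\frac12$. Let $V_*$ be the least value of a plan based on the cyclic list of Proposition 1. That list has length $r=\kappa n/2$.

**Proposition 5.** *For every method with budget $k$ and every event $\mathcal E$ of probability $q>0$,*

$$\mathbb E[h(x)\mid\mathcal E]\ge V_*-3L\sqrt{\kappa\log(9/\kappa)}-4L\sqrt{\log(1/q)/n}.$$

**Proof:** Take the play and the random coefficients $c$ from Proposition 1. Round $c$ to a point $\hat c$ in a $\sqrt\kappa$-net of the unit ball having at most $(3/\sqrt\kappa)^r$ points. This changes the objective by at most $L\sqrt{2\kappa}$.

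Let $q_a=\Pr(\hat c=a\mid\mathcal E)$. Given $\mathcal E$ and $\hat c=a$, Proposition 4 shows that the rounded objective has mean at least

$$V_*-4L\sqrt{\log(1/(qq_a))/n}.$$

Here we used that each coefficient multiplies two columns. Average over $a$ and apply Jensen's inequality. The entropy $\sum_aq_a\log(1/q_a)$ is at most $\frac14\kappa n\log(9/\kappa)$. Since $\log(9/\kappa)\ge2$, the stated bound follows. ∎

We now compress a long plan into a short one. The obstacle is feedback. A batch of queries cannot be submitted together, because each query depends on earlier answers in the same batch. The remedy is to let the answers lag. We invent the answers for the first batch, and use the true answer to each batch as the source of answers for the next. If neighboring batches have nearly equal weight, then the lag has little effect on the output.

Batches are formed by a construction that we call *regrouping*. Suppose vectors $y_t$ in one block carry weights $b_t\ge0$, and we want new weights $s_j\ge0$ with $\sum_js_j^2=\sum_tb_t^2=\beta$. Partition $[0,\beta)$ into consecutive intervals $B_t$ of lengths $b_t^2$, and also into consecutive intervals $S_j$ of lengths $s_j^2$. Extend the functions $1_{B_t}/b_t$ to an orthonormal basis for the step functions on the common refinement. Let $T$ be the linear map that sends $1_{B_t}/b_t$ to $y_t$ and sends the additional basis functions to new independent standard vectors. Put $\bar y_j=T(1_{S_j}/s_j)$. Indices with $b_t=0$ are ignored, and $\bar y_j$ is a new standard vector when $s_j=0$. Three properties are immediate.

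- **(R1)** The weighted sum is preserved: $\sum_js_j\bar y_j=T1=\sum_tb_ty_t$.
- **(R2)** The $\bar y_j$ are combinations of the $y_t$ and the new vectors, with orthonormal coefficient vectors. The vector $y_t$ enters $\bar y_j$ only if $B_t$ meets $S_j$.
- **(R3)** If the $y_t$ are independent standard vectors, then $T$ sends unit functions to standard vectors and orthogonal subspaces to independent families.

**Proposition 6.** *Every plan of length $r$ and value $V$ satisfies*

$$A_m\le V+L\Big(\frac\pi{m+1}+\frac{40pm}{\sqrt n}+\sqrt{\frac{8r}n}\Big).$$

**Proof:** We may assume $4pm\le n$, since otherwise the output $x=0$ suffices. By sign symmetry and continuity, we may also assume that all $c_t>0$.

Take a fair play and replace it by the normal sequence of Proposition 2 a), still written $(u_t,w_t)$. This changes the mean objective by at most $L\sqrt{8r/n}$. The answers are now independent standard vectors. By sampling from conditional laws, we can represent each $u_t$ as a function of $w_1,\dots,w_{t-1}$ and a seed independent of all the answers.

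Fix a channel that occurs in the plan, and let $\beta$ be the sum of $c_t^2$ over its steps. Define

$$s_j=\sqrt{\frac{2\beta}{m+1}}\,\sin\frac{\pi j}{m+1},\qquad0\le j\le m+1 .$$

These numbers satisfy

$$\sum_{j=1}^ms_j^2=\beta,\qquad\sum_{j=1}^{m+1}(s_j-s_{j-1})^2=4\beta\sin^2\frac{\pi}{2m+2}. \tag{5}$$

Using the weights $s_1,\dots,s_m$, regroup the queries of this channel into $\bar u_1,\dots,\bar u_m$. Separately regroup its answers into $\bar w_1,\dots,\bar w_m$, and let $\bar w_{m+1}$ be a new standard vector.

The new plan has $m$ steps in this channel. Step $j$ has coefficient $s_j$, query $\bar u_j$, and answer $\bar w_{j+1}$. Let $t(j)$ be the last old step of the channel whose interval meets $S_j$. After treating every channel in this way, arrange all new steps in increasing order of $t(j)$. Ties occur only within a channel and are broken by $j$.

We claim that the new play is normal. Consider the predecessors of an answer $\bar w_{j+1}$. By (R2), the preceding queries involve only old queries $u_t$ with $t\le t(j)$. These depend on the answers of the present channel only through steps before $t(j)$. The intervals of those steps lie in $S_1\cup\dots\cup S_j$. The preceding new answers of this channel also come from functions supported in that union. Everything else on which the predecessors depend is independent of the map $T$ used for the answers of this channel. Since $\bar w_{j+1}$ comes from $S_{j+1}$ or is new, the claim follows from (R3).

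By (R1), the new weighted sum differs from the old one by

$$\sum_{\text{channels}}\ \sum_{j=1}^{m+1}(s_{j-1}-s_j)\bar w_j .$$

The vectors here are independent and standard. By (5), the root mean square of this difference is at most $\pi/(m+1)$.

Finally, the new play has at most $4pm$ columns and satisfies (3) by (R2). Proposition 2 b) makes it fair and moves the weighted sum by at most $\sqrt2\cdot5\cdot4pm\sqrt{2/n}=40pm/\sqrt n$ in mean. Proposition 1 a) completes the proof. ∎

We arrive at the main result.

**Proposition 7.** *Let $H$ be any $L$-Lipschitz function. Let $k,m\ge1$ and $\kappa=12p^2k/n\le\frac12$, and put*

$$\epsilon=\frac\pi{m+1}+\frac{40pm}{\sqrt n}+5\sqrt{\kappa\log(9/\kappa)} .$$

*Then $A_m\le A_k+L\epsilon$. Furthermore, every method with budget $k$ satisfies*

$$\Pr\big[h(x)\le A_m-L(\epsilon+\tau)\big]\le e^{-n\tau^2/16}\qquad\text{for all }\tau>0 .$$

**Proof:** Apply Proposition 6 to the cyclic list, for which $\sqrt{8r/n}=2\sqrt\kappa$. Together with Proposition 5, this gives

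$$\mathbb E[h(x)\mid\mathcal E]\ge A_m-L\epsilon-4L\sqrt{\log(1/q)/n}.$$

Take $\mathcal E$ to be first the sure event and then the event in the statement. ∎

Thus, for fixed $p$ and large $n$, a budget that is a sufficiently small multiple of $n$ gains at most $L\epsilon$ over a budget of order $1/\epsilon$. The probability bound shows that subexponentially many restarts do not help either.

## 4 Convergence: Split Case

Now let $h(x)=f(x)+g(Q^\top x)$, where $f$ and $g$ are 1-Lipschitz, so that we may take $L=\sqrt2$. For $c\in\mathbb R^{2m}$ with $4m\le n$, define

$$
\begin{aligned}
V_f(c)&=\min_{y_1}\mathbb E_{y_2}\min_{y_3}\cdots\mathbb E_{y_{2m}}\,f\Big(\sum_jc_jy_j\Big),\\
V_g'(c)&=\mathbb E_{y_1}\min_{y_2}\mathbb E_{y_3}\cdots\min_{y_{2m}}\,g\Big(\sum_jc_jy_j\Big).
\end{aligned}
$$

Each $y_j$ ranges over the unit vectors of $\mathbb R^n$ orthogonal to its predecessors, and each expectation is uniform. These are the values of two games against chance. The player moves first in the first game and second in the second game. Neither game involves $Q$, and each involves only one term of the objective.

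The partial values are continuous on compact sets, so optimal measurable rules exist. By backward induction, each game value is the least mean cost over fair sequences with the indicated chance positions. Both values are 1-Lipschitz in $c$ and unaffected by the signs of its entries. Put

$$\Gamma_m=\min_{\|c\|\le1}\big[V_f(c)+V_g'(c)\big].$$

**Proposition 8.** *For $\kappa=12m/n\le\frac12$,*

$$\Gamma_{3m}-3L\sqrt{\kappa\log(9/\kappa)}\le A_m\le\Gamma_m .$$

*Suppose that along a sequence of problems with $n\to\infty$, the finite limits $\gamma_m=\lim_n\Gamma_m$ exist. Put $\gamma=\inf_m\gamma_m$. Then $A_k\to\gamma$ whenever $k\to\infty$ and $k=o(n)$. Moreover, $\gamma_{3m}\le\gamma+\pi L/(m+1)$.*

**Proof:** Consider a plan that alternates $Q^\top$ and $Q$. In any fair play, the columns in the first block form a fair sequence for the first game. Those in the second block do the same for the second game. Conversely, the optimal rules of the two games can be used simultaneously. Hence the plan has value $V_f(c)+V_g'(c)$, and the first assertion follows from Propositions 1 and 5.

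For fixed $m$ we have $\limsup A_k\le\gamma_m$. Proposition 7 and the first assertion give $\liminf A_k\ge\gamma_{3m}-\pi L/(m+1)$. These two inequalities imply the remaining claims. ∎

We call $\gamma$ the *threshold*. If $f(0)+g(0)$ stays bounded, then the required limits exist along a subsequence. For convex $f$ and $g$, the projected subgradient method shows that the threshold is the limiting optimum.

For separable problems, the games become scalar. Suppose $\ell$ divides $n$ and each of the labels $1,\dots,\ell$ is attached to $n/\ell$ coordinates. Let $Z_0$ be a uniform label. Let $F(X)$ depend only on the joint law of $(Z_0,X)$ and satisfy $|F(X)-F(X')|\le\|X-X'\|_2$. We call $f$ *separable* if $f(x)=F(\sqrt n\,x_I)$, where $I$ is a uniform coordinate and $Z_0$ is its label. Distances to lattices, cubes, orthants, and coordinate subspaces have this form.

Call real random variables $Z_1,\dots,Z_{2m}$ *admissible* if they are orthonormal in $L^2$ and each chance variable $Z_j$ is $N(0,1)$ and independent of $Z_0,\dots,Z_{j-1}$. Let $v_F(c)$ be the infimum of $F(\sum_jc_jZ_j)$ over admissible variables when the even positions are chance. Define $v_G'(c)$ in the same way with the odd positions chance.

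**Proposition 9.** *If $f$ and $g$ are separable with functionals $F$ and $G$, then $V_f\to v_F$ and $V_g'\to v_G'$ uniformly on the unit ball. Hence*

$$\gamma=\inf_m\min_{\|c\|\le1}\big[v_F(c)+v_G'(c)\big]. \tag{6}$$

*The mean value $\gamma+\epsilon+o(1)$ is attained with budget $O(1/\epsilon)$ by a method built from coordinatewise rules and Gram–Schmidt orthogonalization.*

**Proof:** The two games are treated alike. Pointwise convergence suffices because the values are 1-Lipschitz in $c$.

Given admissible variables, draw $n$ independent rows from their conditional laws given the labels, and divide by $\sqrt n$. The result is a normal sequence $Z$. The law of large numbers gives $\mathbb E\|Z^\top Z-I\|_F\to0$ and $\mathbb Ef(Zc)\to F(\sum_jc_jZ_j)$. Proposition 2 b) yields $\limsup V_f(c)\le v_F(c)$.

This construction is also the promised method. Convert each true answer into a standard vector by (4). Generate the next choice column one coordinate at a time from the appropriate conditional law, and orthogonalize it. Proposition 8 supplies the bound on the budget.

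For the reverse inequality, let $Z$ be the normal version of an optimal fair sequence. Let $\mu_j$ be the empirical law of the labels and the first $j$ entries of the rows of $\sqrt n\,Z$. Let $W$ be the quadratic Wasserstein distance over couplings that preserve labels, and let $\nu=N(0,1)$. We claim that at each chance position

$$\mathbb E\,W(\mu_j,\mu_{j-1}\otimes\nu)^2\to0 . \tag{7}$$

Condition on the earlier columns. For each label, divide $[-R,R]^{j-1}$ into finitely many cells of diameter at most $\delta$. Within a cell, transport the empirical law of the new entries to $\nu$, and resample the old entries independently from the rows in that cell. A cell containing $N$ rows contributes mean cost at most $(N/n)[\delta^2+\omega(N)]$. Here $\omega(N)\to0$ is the mean squared Wasserstein error of an empirical normal sample. For rows outside the cube, keep the old entries and resample the new entry. Their expected proportion is at most $2m/R^2$. Thus the upper limit in (7) is at most $\delta^2+4m/R^2$, which proves the claim.

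Now define laws $\mu_j'$ recursively from $\mu_0'=\mu_0$. At a chance position, put $\mu_j'=\mu_{j-1}'\otimes\nu$. At a choice position, couple $\mu_{j-1}'$ optimally with $\mu_{j-1}$ and copy the last entry from $\mu_j$. By (7) and the triangle inequality, $W(\mu_{2m},\mu_{2m}')\to0$ in probability. By (3), the second moment matrix of $\mu_{2m}'$ tends to $I$.

Gram–Schmidt orthogonalization in $L^2(\mu_{2m}')$ leaves the chance variables unchanged and produces admissible variables at vanishing cost. Consequently $f(Zc)\ge v_F(c)-o(1)$ in probability. Since $f(Zc)$ is bounded in $L^2$, we may take expectations. Proposition 2 a) then gives $\liminf V_f(c)\ge v_F(c)$. ∎

## 5 Examples

Write $c=(a_1,b_1,\dots,a_m,b_m)$ with nonnegative entries, and put $a_{\ge t}=(a_t,\dots,a_m)$. Let $S$ be the subspace on which the coordinates bearing certain labels vanish. Let $\Lambda$ be the event that $Z_0$ is one of those labels, and suppose $\Pr(\Lambda)=\alpha\in(0,1)$. The constraint $x\in QS$ amounts to $\alpha n$ homogeneous Gaussian equations. Its penalty $\operatorname{dist}(\cdot,S)$ has the functional $G(X)=\|X1_\Lambda\|_2$.

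### 5.1 Linear Constraints

The second game for $S$ can be solved explicitly. Its value will turn out to be

$$D_\alpha(c)=\min\big\{\|\sqrt\alpha\,a-\sqrt{1-\alpha}\,d\|:\ \|d_{\ge t}\|\le\|b_{\ge t}\|\text{ for all }t\big\}.$$

**Proposition 10.** *For every $t$,*

$$v_G'(c)\ge D_\alpha(c)\ge\sqrt\alpha\,\|a_{\ge t}\|-\sqrt{1-\alpha}\,\|b_{\ge t}\|, \tag{8}$$

$$v_G(c)\ge\sqrt\alpha\,\|b_{\ge t}\|-\sqrt{1-\alpha}\,\|a_{\ge t+1}\| . \tag{9}$$

**Proof:** In either game let $X=\sum_jc_jZ_j$. The variable $\sigma=(\alpha-1_\Lambda)/\sqrt{\alpha(1-\alpha)}$ has mean 0 and variance 1. As $j$ ranges over the chance positions, the variables $\sigma Z_j$ are orthonormal. Only the choice terms after position $j$ contribute to $d_j=\mathbb E[X\sigma Z_j]$. Bessel's inequality gives

$$\sum_{j\ge i,\ j\text{ chance}}d_j^2\le\sum_{j\ge i,\ j\text{ choice}}c_j^2 .$$

The variables $1_\Lambda Z_j/\sqrt\alpha=(\sqrt\alpha-\sqrt{1-\alpha}\,\sigma)Z_j$ are also orthonormal. A second use of Bessel's inequality gives

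$$G(X)^2\ge\sum_{j\text{ chance}}(\sqrt\alpha\,c_j-\sqrt{1-\alpha}\,d_j)^2 .$$

The assertions follow from these two bounds and the triangle inequality. ∎

The rate $1/m$ in (2) is the rate obtained for nonsmooth convex problems by smoothing and Nesterov acceleration [19]. It cannot be improved, even for finding a unit vector near two subspaces.

**Proposition 11.** *Let $\alpha=\frac12$, $g=\operatorname{dist}(\cdot,S)$, and $f(x)=\max\{\operatorname{dist}(x,S),1-\|x\|\}$. Then $\gamma=0$, while $\liminf_nA_m\ge1/(6m+1)$.*

**Proof:** Suppose $v_F(c)+v_G'(c)=\epsilon$. Inequalities (8) and (9) give $\|a_{\ge t}\|\le\|a_{\ge t+1}\|+\sqrt2\,\epsilon$. They therefore bound both $\|a\|$ and $\|b\|$ by $\sqrt2\,m\epsilon$. Hence $1-\epsilon\le\|c\|\le2m\epsilon$, and $\gamma_m\ge1/(2m+1)$. Proposition 8 gives the bound on $A_m$.

To see that $\gamma=0$, take all $c_j=1/\sqrt{2m}$ and follow each chance variable $Z_j$ with the choice $\sigma Z_j$. Since $\sigma=-1$ on $\Lambda$, the terms cancel in pairs there. Only the two end terms of the first game remain, so the total cost is at most $1/\sqrt m$. ∎

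### 5.2 Convex Cones and Copositive Matrices

The statistical dimension of a closed convex cone $K$ is $n\,\mathbb E\|P_K\xi\|^2$, where $\xi$ is a standard vector. Amelunxen, Lotz, McCoy, and Tropp [1] showed that a random cone meets another convex cone under essentially the same condition as a subspace of this dimension. One direction of the comparison extends to algorithms with completely arbitrary losses.

**Proposition 12.** *Let $K$ be a closed convex cone of statistical dimension $(1-\alpha+o(1))n$, and let $g=\operatorname{dist}(\cdot,K)$. Then $\limsup_nV_g'(c)\le D_\alpha(c)$. In particular, $v_G'=D_\alpha$ for the subspace $S$.*

*For any 1-Lipschitz losses $f$, let $A^K_k$ and $A^S_k$ refer to the penalties $\operatorname{dist}(\cdot,K)$ and $\operatorname{dist}(\cdot,S)$. Then for fixed $m$ and $k=o(n)$,*

$$A^K_{3m}\le A_k^S+\frac{\sqrt2\,\pi}{m+1}+o(1).$$

**Proof:** Put $\phi=\mathbb E\|P_K\xi\|^2$, and let $d\ge0$ attain the minimum defining $D_\alpha(c)$. Set

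$$\theta_0=d_0=\sqrt{\|b\|^2-\|d\|^2},\qquad\theta_t=\sqrt\phi\,a_t+\sqrt{1-\phi}\,d_t\quad(t\ge1).$$

We may assume $c\ne0$, so that $\theta\ne0$. Take independent standard vectors $\xi_0,\dots,\xi_m$ and define

$$w=\sum_{t\ge0}\theta_t\xi_t,\qquad y^*=\frac{P_Kw}{\sqrt\phi}\in K,\qquad N=y^*-\sqrt\phi\sum_{t\ge1}\theta_t\xi_t .$$

The projection $P_K$ is the nonexpansive gradient of a convex function, so its Jacobian $E$ at $w$ satisfies $0\preceq E\preceq I$. Gaussian integration by parts and the identity $w^\top P_Kw=\|P_Kw\|^2$ give $\mathbb E\operatorname{tr}E=\phi n$. It follows that $\mathbb E\|E-\phi I\|_F^2\le\phi(1-\phi)n$. It also follows that $\mathbb E\,\xi_t^\top N=0$ for $t\ge1$ and that

$$\mathbb E\|N\|^2=\theta_0^2+(1-\phi)\sum_{t\ge1}\theta_t^2 .$$

Decompose $N=N_0+\dots+N_m$, where $N_0=\mathbb E[N\mid\xi_0]$ and the other terms are the successive martingale differences. Put $\nu_t^2=\mathbb E\|N_t\|^2$. For $t\ge1$, the Jacobian of $N$ in $\xi_t$ is $\theta_t(E-\phi I)/\sqrt\phi$. The Gaussian Poincaré inequality gives

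$$\nu_t^2\le(1-\phi)\theta_t^2\qquad(t\ge1). \tag{10}$$

The vectors $N_0,\dots,N_m,\xi_1,\dots,\xi_m$ are orthogonal in mean. They are Lipschitz functions of the $\xi_t$, with constants and second moments bounded in $n$. By the Poincaré inequality, their inner products have variance $O(1/n)$. Pass to a subsequence on which the $\nu_t$ converge. Normalize $N_t$ by $\nu_t$, except that when $\nu_t\to0$ we substitute a new standard vector for $N_t/\nu_t$. This changes $N$ by $o(1)$ in mean square. The Gram matrix of the normalized family tends to $I$ in mean.

Regroup the normalized $N_t$ from the weights $\nu_t$ to the weights $\theta_0,\sqrt{1-\phi}\,\theta_1,\dots,\sqrt{1-\phi}\,\theta_m$. Call the results $\eta_0,\dots,\eta_m$. By (10) and (R2), $\eta_t$ depends only on $\xi_0,\dots,\xi_t$ and new vectors. Next give the $\eta_t$ the weights $d_0,\dots,d_m$, and regroup them to the weights $b_1,\dots,b_m$. Call the results $u_1,\dots,u_m$. The constraints on $d$ ensure that $u_t$ also depends only on $\xi_0,\dots,\xi_t$ and new vectors.

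Thus $(\xi_1,u_1,\dots,\xi_m,u_m)$ is a normal sequence whose Gram matrix tends to $I$. By (R1), its weighted sum differs from $y^*$ by

$$\sum_{t\ge1}\big(\sqrt{1-\phi}\,a_t-\sqrt\phi\,d_t\big)\big(\sqrt{1-\phi}\,\xi_t-\sqrt\phi\,\eta_t\big)+o(1).$$

The mean norm of this difference tends to $D_\alpha(c)$. Proposition 2 b) proves the first assertion. Taking $K=S$ and using Propositions 9 and 10 proves the second. Finally, Proposition 8 gives

$$A_{3m}^K\le\Gamma_{3m}^K\le\Gamma_{3m}^S+o(1)\le A_m^S+o(1),$$

and Proposition 7 completes the proof. ∎

The copositivity index of a symmetric matrix $M$ is the minimum of $y^\top My$ over nonnegative unit vectors. The orthant has $\alpha=\frac12$. On a subspace, the power method approximates the least eigenvalue to within $o(1)$ in $\log^2n$ steps. Hence, for any orthogonally invariant $M$ of bounded norm, a budget of $O(1/\epsilon)$ produces $y\ge0$ with $\|y\|\le1$ and

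$$\mathbb E\,y^\top My\le\mathbb E\,\lambda_{\min}(M')+\epsilon+o(1),$$

where $M'$ is a principal block of half the size. For the Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$, this eigenvalue tends to $-\sqrt2$. Montanari and Richard [16] showed that $-\sqrt2$ is the true limiting index, and they attained it by message passing. Gaussian copositivity is therefore easy in our sense.

### 5.3 Closest Lattice Point

Now we seek a lattice vector of moderate length near a random subspace. Take $\alpha=1/\ell$, $g=\operatorname{dist}(\cdot,S)$, and

$$f(x)=\max\big\{\operatorname{dist}(x,n^{-1/2}\mathbb Z^n),\ \tfrac12-\|x\|\big\}.$$

**Proposition 13.** *For every $Q$ we have $\min h\le6e^{-1/(8\alpha)}$. In contrast, as $\alpha\to0$ the threshold satisfies*

$$\frac{\alpha}{256\sqrt{2\log(256/\alpha)}}\le\gamma\le\frac{(4+o(1))\,\alpha}{\sqrt{\log(1/\alpha)}} .$$

**Proof:** Put $\delta=3e^{-1/(8\alpha)}$. The first claim is trivial if $\delta\ge1$. Otherwise, fewer than $e^{n/8}$ balls of radius $\delta$ cover the unit ball of $(QS)^\perp$. One of them contains the projections of more than $2^ne^{-n/8}$ points of $n^{-1/2}\{0,1\}^n$. By Hoeffding's inequality, two of these points differ in more than $n/4$ coordinates. Their difference $x$ has $f(x)=0$ and $h(x)\le2\delta$.

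For the lower bound on $\gamma$, put $\lambda=\sqrt{2\log(256/\alpha)}$. Suppose both scalar games have cost at most $\epsilon$, where $0<\epsilon<\alpha/(256\lambda)$. Write the outcome of the first game as $X=\sum_t(a_tU_t+b_t\Xi_t)$, with chance variables $\Xi_t$. By (8),

$$\sqrt\alpha\,\|a_{\ge t}\|\le\|b_{\ge t}\|+\epsilon .$$

If $\|b\|<3\epsilon$, then $\frac12\le\|c\|+\epsilon\le8\epsilon/\sqrt\alpha$, which is false. So let $t$ be the last index with $\|b_{\ge t}\|\ge3\epsilon$. Then $\|a_{\ge t+1}\|\le4\epsilon/\sqrt\alpha$.

Rotate $\Xi_t$ together with a new independent normal variable to write $b_t\Xi_t=b'\Xi'+b''\Xi''$, where $\Xi'$ and $\Xi''$ are independent $N(0,1)$ variables and $(b'')^2+\|b_{\ge t+1}\|^2=9\epsilon^2$. Let $X_0$ be the sum of the terms of $X$ preceding $b''\Xi''$. Define $\zeta$ by

$$3\epsilon\zeta=b''\Xi''+\sum_{i>t}b_i\Xi_i .$$

Then $\zeta$ is $N(0,1)$ and independent of $X_0$. Also $\mathbb E[X\zeta]=3\epsilon$ and $\|X-X_0\|_2\le7\epsilon/\sqrt\alpha$.

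Let brackets denote the nearest integer, and put $\Delta=[X]-[X_0]$. Since $|\Delta|\le2|[X]-X_0|$, we have $\|\Delta\|_2\le16\epsilon/\sqrt\alpha$. An integer satisfies $|\Delta|\le\Delta^2$, and $\|(|\zeta|-\lambda)_+\|_2\le e^{-\lambda^2/4}=\sqrt\alpha/16$. Therefore

$$3\epsilon\le\epsilon+\mathbb E[\Delta\zeta]\le\epsilon+\lambda\|\Delta\|_2^2+\frac{\sqrt\alpha}{16}\|\Delta\|_2\le2\epsilon+\frac{256\lambda\epsilon^2}\alpha<3\epsilon .$$

This contradiction and formula (6) prove the lower bound.

For the upper bound, take independent $N(0,1)$ variables $\Xi_0,\Xi_1,\dots$ and put $q_t=4^{-t-1}$. Define $\lambda_t$ by $\Pr(|\Xi_t|>\lambda_t)=q_t$, and let $T_t=\operatorname{sign}(\Xi_t)1\{|\Xi_t|>\lambda_t\}$. Let $m\ge1$ be the first index with $\lambda_m^2q_m<8\alpha$. Define nonnegative coefficients and variables $U_t$ of unit norm by $a_1U_1=T_0$, $b_m=0$, and

$$b_t=\mathbb E[T_t\Xi_t],\qquad a_{t+1}U_{t+1}=T_t-b_t\Xi_t\qquad(1\le t<m).$$

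These variables are admissible. The outcome $X=T_0+\dots+T_{m-1}$ is an integer with $\frac14\le\mathbb EX^2\le\frac13$, so the first game has cost 0.

We have $a_t\le2\sqrt{q_t}$ for all $t$ and $b_t\ge\lambda_tq_t$ for $t<m$. Since $\alpha\le\frac12$, it follows that $\sqrt\alpha\,a_t\le\sqrt{1-\alpha}\,b_t$ for $t<m$. Thus

$$\gamma\le D_\alpha(c)\le\sqrt\alpha\,a_m\le2\sqrt8\,\alpha/\lambda_m .$$

Finally, $q_m<8\alpha$ implies $\lambda_m\ge(1-o(1))\sqrt{2\log(1/\alpha)}$. ∎

For small $\alpha$ the threshold is far above the optimum, so (2) cannot be extended to $k=n$. The same scale appears in the barrier of Gamarnik, Kızıldağ, Perkins, and Xu [8] for stable algorithms in the symmetric binary perceptron. Proposition 13 requires no stability. On this lattice problem, no penalty schedule, momentum rule, or replacement for the projection step can reach the optimum within $o(n)$ iterations.

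## 6 Discussion

On rotationally invariant data, nonconvexity can change the value that an iterative method is able to reach. It does not worsen the rate at which that value can be approached, when cost is measured in products with the data. For a split problem, the value is determined by two games that share a coefficient vector. This vector acts as a tuning schedule: it prescribes how much of the final answer each term of the objective commits at each step. Copositivity and the closest lattice point problem fall on opposite sides of the resulting classification, in agreement with the experience reported in [10].

Three limitations deserve emphasis. First, we have not shown that iteration (1) attains the threshold under any penalty schedule. Our lower bounds apply to it, but our upper bounds use other methods. Second, we count only matrix-vector products. Solving the games for an arbitrary set may be intractable, and it would be useful to know when projections alone suffice. Third, the errors are additive on the scale of the Lipschitz constant, and $H$ is known and independent of the rotations. The results therefore do not address exact solutions or the recovery of a hidden planted signal.

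## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3:224–294, 2014.

[2] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

[3] P. Bourgade, C. P. Hughes, A. Nikeghbali, and M. Yor. The characteristic polynomial of a random unitary matrix: a probabilistic approach. *Duke Mathematical Journal*, 145:45–69, 2008.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

[5] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *Conference on Learning Theory*, 2020.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *Foundations of Computer Science*, 2023.

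[7] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49:2922–2960, 2021.

[8] D. Gamarnik, E. C. Kızıldağ, W. Perkins, and C. Xu. Algorithms and barriers in the symmetric binary perceptron model. In *Foundations of Computer Science*, 2022.

[9] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. In *Foundations of Computer Science*, 2022.

[10] K. L. Keys, H. Zhou, and K. Lange. Proximal distance algorithms: theory and examples. arXiv:1604.05694, 2016.

[11] A. Landeros, O. H. Madrid Padilla, H. Zhou, and K. Lange. Extensions to the proximal distance method of constrained optimization. *Journal of Machine Learning Research*, 23, 2022.

[12] G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

[13] Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Transactions on Information Theory*, 67, 2021.

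[14] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 24:857–866, 1996.

[15] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *Foundations of Computer Science*, 2019.

[16] A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62:1458–1484, 2016.

[17] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

[18] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

[19] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

[20] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173:361–400, 2000.

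[21] S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65:6664–6684, 2019.

[22] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74:1021–1044, 2021.

[23] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[24] J. Xu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.
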